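# A short proof of the reduction of sweeping processes to unconstrained differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a sweeping process in a Hilbert space whose closed sets move in an absolutely continuous way and are positively $\alpha$-far on a tube of fixed width. Haddad, Jourani and Thibault proved that it is solved by every solution of an unconstrained inclusion governed by the subdifferential of the distance function. We prove their theorem, in its full generality, from an identity between three squares and the definition of a Clarke subgradient. No subdifferential calculus, Clarke regularity or localization in time is needed. The same argument handles perturbations and gives a penalization coefficient which, in the Clarke case, cannot be lowered in general.

*Keywords:* Sweeping process; normal cone; distance function; positively $\alpha$-far set; subdifferential.

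*2020 Mathematics Subject Classification:* 34A60, 49J52, 49J53

# 1 Introduction

The sweeping process of J.J. Moreau [12] describes a point of a Hilbert space $H$ pushed along by a moving closed set $C(t)$:

$$-\dot u(t)\in N(C(t),u(t))\ \text{ a.e. } t\in[T_0,T],\qquad u(T_0)=u_0\in C(T_0). \tag{1.1}$$

The normal cone is empty outside $C(t)$ and is in general unbounded, so the classical theory of differential inclusions does not apply directly. For uniformly prox-regular sets, Thibault [15] showed that the cone can be replaced by a multiple of the subdifferential of the distance function (see also [6]). Haddad, Jourani and Thibault [5] extended this to the much larger class of positively $\alpha$-far sets, whose distance functions have only subgradients of norm at least $\alpha$ on a tube of width $\rho$ around the set. Let an absolutely continuous function $\zeta$ control the motion of such sets $C(t)$. Their main result [5, Theorem 1] says that every solution of

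$$-\dot u(t)\in \frac{|\dot\zeta(t)|}{\alpha^2}\,\partial d(u(t),C(t))\ \text{ a.e. } t\in[T_0,T],\qquad u(T_0)=u_0\in C(T_0) \tag{1.2}$$

solves (1.1). Further work on this class of sets, or on reductions of this kind, includes [7, 8, 9, 14].

The proof in [5] shows that $d(u(t),C(t))$ does not increase, and it has two technical parts. The first is a lemma on directional derivatives of the distance, adapted from Flåm, Hiriart-Urruty and Jourani [4]. It relies on the chain rule and the sign rule for Clarke subgradients and on the Clarke regularity of $-d^2(\cdot,S)$. The second is a localization: a bound on $\dot u$ keeps $u(t)$ within distance $\rho$ of $C(t)$ for a short time, and one then subdivides $[T_0,T]$ and argues by induction. Perturbations require, in addition, a measurable selection and a change of unknown.

The most economical later form of the argument that we know concerns the Moreau–Yosida regularization; see [10, Lemma 4.4] and [13, Lemmas 4.1 and 4.4, Proposition 5.2]. Both parts are still present in [13]. The Clarke regularity of $-d(\cdot,S)$ outside $S$ is quoted to compute directional derivatives, and the localization is done with a first exit time.

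The purpose of this note is to do without both parts. We replace the first by an inequality obtained by expanding two squares, which does not even require directional derivatives to exist. We remove the second by working with $\min\{\rho,d(u(t),C(t))\}$. Whenever $u(t)$ is outside the tube, this function is at its minimum or its maximum, so there is nothing to estimate.

The use of the distance as a Lyapunov function comes from [15, 5]. The inequality in Lemma 1 is not new either. It expresses the semiconcavity of the distance, which goes back to Asplund's observation [1] that $\|\cdot\|^2-d^2(\cdot,S)$ is convex and which also underlies [4, 5]; see [2, Chapters 2 and 3] for the finite dimensional theory. Truncation is a standard device as well. Our contribution is the resulting proof of the reduction theorem from the definitions.

Section 2 fixes the notation. Section 3 proves the theorem and its perturbed version, and Section 4 examines the size of the coefficient. The existence theorem given in [5] as an application of the reduction is not revisited here.

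# 2 Notation and preliminaries

Let $H$ be a real Hilbert space, not necessarily separable, with closed unit ball $\mathbb B$. For a nonempty closed set $S\subset H$ and $\rho\in\,]0,+\infty]$ we write

$$d(x,S):=\inf_{y\in S}\|x-y\|,\qquad U_\rho(S):=\{x\in H:\ 0<d(x,S)<\rho\}.$$

By definition [3], a vector $v$ belongs to the Clarke subdifferential $\partial^C d(x,S)$ when

$$\langle v,w\rangle\le\limsup_{(s,x')\to(0^+,x)}\frac{d(x'+sw,S)-d(x',S)}{s}\quad\text{for all } w\in H. \tag{2.1}$$

Since the distance is $1$-Lipschitz, every such $v$ lies in $\mathbb B$.

As in [5], the pair $(\partial,N)$ stands for either the Clarke subdifferential and normal cone, or the Mordukhovich limiting ones. The only properties we need are the standard inclusions

$$\partial d(x,S)\subset\partial^C d(x,S)\ \text{ for } x\in H,\qquad \mathbb R_+\,\partial d(x,S)\subset N(S,x)\ \text{ for } x\in S, \tag{2.2}$$

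valid for every nonempty closed set (see [3, Proposition 2.4.2] and [11, Theorems 1.97 and 3.57]).

Solutions of differential inclusions are absolutely continuous mappings, and are therefore differentiable almost everywhere. A solution of a sweeping process must also satisfy $u(t)\in C(t)$ for every $t$.

# 3 Reduction theorem

Let $T_0<T$ and let $C:[T_0,T]\rightrightarrows H$ have nonempty closed values. We work under two assumptions.

$(\mathbf H_1)$: there are $\alpha\in\,]0,1]$ and $\rho\in\,]0,+\infty]$ such that $\|v\|\ge\alpha$ whenever $t\in[T_0,T]$, $x\in U_\rho(C(t))$ and $v\in\partial d(x,C(t))$.

$(\mathbf H_2)$: there is an absolutely continuous function $\zeta:[T_0,T]\to\mathbb R$ such that, for all $x,y\in H$ and $s,t\in[T_0,T]$,

$$|d(x,C(t))-d(y,C(s))|\le\|x-y\|+|\zeta(t)-\zeta(s)|.$$

In [5], $(\mathbf H_1)$ is imposed on $\partial^C$ for both choices of $\partial$. By (2.2), that implies the form used here.

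We begin with the inequality announced in the introduction.

**Lemma 1** *Let $S\subset H$ be nonempty and closed, let $x\notin S$ and let $v\in\partial^C d(x,S)$. Then*

$$d(x+w,S)\le d(x,S)+\langle v,w\rangle+\frac{\|w\|^2}{2\,d(x,S)}\quad\text{for all } w\in H.$$

**Proof.** Write $d$ for $d(\cdot,S)$. For $a\in H$ and $s>0$, expanding the squares gives

$$\|a-sw\|^2+s\|a+w\|^2=(1+s)\|a\|^2+s(1+s)\|w\|^2 .$$

Let $x'\notin S$. Putting $a=x'-y$ and taking the infimum over $y\in S$, we get

$$d(x'-sw)^2+s\,d(x'+w)^2\le(1+s)\,d(x')^2+s(1+s)\|w\|^2 .$$

Apply $p^2\ge q^2+2q(p-q)$, with $q=d(x')$, to both squares on the left. After cancelling $(1+s)q^2$ and dividing by $2sq$, this gives

$$\frac{d(x'-sw)-d(x')}{s}+d(x'+w)-d(x')\le\frac{(1+s)\|w\|^2}{2\,d(x')}.$$

Let $(s,x')\to(0^+,x)$. By (2.1), the upper limit of the first term is at least $-\langle v,w\rangle$. The other terms converge by continuity, and the inequality follows. $\square$

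We can now prove the theorem of Haddad, Jourani and Thibault.

**Theorem 1** *Under $(\mathbf H_1)$ and $(\mathbf H_2)$, every solution of (1.2) is a solution of (1.1).*

**Proof.** Let $u$ solve (1.2) and put

$$h(t):=\min\{\rho,\ d(u(t),C(t))\}.$$

Then $h\ge0$, $h(T_0)=0$, and $h$ is absolutely continuous by $(\mathbf H_2)$. It suffices to show that $\dot h\le0$ almost everywhere. Indeed, this forces $h\equiv0$, so $u(t)\in C(t)$ for all $t$, and (1.1) follows from (2.2).

Fix $t\in\,]T_0,T[$ at which $u$, $\zeta$ and $h$ are differentiable and the inclusion holds. If $h(t)=0$ or $h(t)=\rho$, then $h$ has an extremum at $t$, so $\dot h(t)=0$.

Otherwise $u(t)\in U_\rho(C(t))$ and $h(t)=d(u(t),C(t))$. Let $v\in\partial d(u(t),C(t))$ and put $w_s:=u(t+s)-u(t)$ for small $s>0$. By $(\mathbf H_2)$ and Lemma 1,

$$
\begin{aligned}
h(t+s)&\le|\zeta(t+s)-\zeta(t)|+d(u(t)+w_s,C(t))\\
&\le|\zeta(t+s)-\zeta(t)|+h(t)+\langle v,w_s\rangle+\frac{\|w_s\|^2}{2h(t)}.
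\end{aligned}
$$

Subtract $h(t)$, divide by $s$ and let $s\downarrow0$. Since $w_s/s\to\dot u(t)$, we obtain

$$\dot h(t)\le|\dot\zeta(t)|+\langle v,\dot u(t)\rangle. \tag{3.1}$$

By (1.2), we may choose $v$ so that $\dot u(t)=-\alpha^{-2}|\dot\zeta(t)|\,v$. As $\|v\|\ge\alpha$ by $(\mathbf H_1)$,

$$\dot h(t)\le|\dot\zeta(t)|\Big(1-\frac{\|v\|^2}{\alpha^2}\Big)\le0.\qquad\square$$

The derivation of (3.1) did not use the differential inclusion, so a perturbation affects only the last step. Given a multimapping $F:[T_0,T]\times H\rightrightarrows H$ and a function $\lambda:[T_0,T]\to\mathbb R_+$, consider

$$-\dot u(t)\in N(C(t),u(t))+F(t,u(t))\ \text{ a.e.},\qquad u(T_0)=u_0\in C(T_0) \tag{3.2}$$

and

$$-\dot u(t)\in\lambda(t)\,\partial d(u(t),C(t))+F(t,u(t))\ \text{ a.e.},\qquad u(T_0)=u_0\in C(T_0). \tag{3.3}$$

No measurability or closedness is required of $F$.

**Theorem 2** *Assume $(\mathbf H_1)$ and $(\mathbf H_2)$. Let $u$ solve (3.3), and for almost every $t$ write*

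$$-\dot u(t)=\lambda(t)v(t)+z(t),\qquad v(t)\in\partial d(u(t),C(t)),\quad z(t)\in F(t,u(t)).$$

*Then $u$ solves (3.2) in each of the following cases.*

*(a) $\lambda\ge\alpha^{-2}|\dot\zeta|+\alpha^{-1}\|z\|$ almost everywhere.*

*(b) $F(t,x)\subset\beta(t)\mathbb B$ for all $(t,x)$, where $\beta\ge0$, and $\lambda\ge\alpha^{-2}|\dot\zeta|+\alpha^{-1}\beta$ almost everywhere.*

*(c) $F(t,x)\subset(\beta(t)+\gamma(t)\|x\|)\mathbb B$ for all $(t,x)$, the functions $\beta,\gamma,\lambda$ are nonnegative and integrable, and*

$$\lambda\ge\alpha^{-2}|\dot\zeta|+\alpha^{-1}(\beta+\gamma R)\quad\text{a.e.}, \tag{3.4}$$

*where $R$ is the solution of $\dot R=\lambda+\beta+\gamma R$, $R(T_0)=\|u_0\|$.*

**Proof.** (a) Define $h$ and fix $t$ as in the proof of Theorem 1. Again only the case $0<h(t)<\rho$ needs attention. There $\|v(t)\|\ge\alpha$, and (3.1) gives, at time $t$,

$$\dot h\le|\dot\zeta|+\|v\|\,\|z\|-\lambda\|v\|^2\le\|v\|^2\Big(\frac{|\dot\zeta|}{\alpha^2}+\frac{\|z\|}{\alpha}-\lambda\Big)\le0.$$

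Hence $h\equiv0$, and (3.2) follows from (2.2).

(b) Here $\|z\|\le\beta$, so (a) applies.

(c) Since $\|v\|\le1$, we have $\|\dot u\|\le\lambda+\beta+\gamma\|u\|$ almost everywhere. The absolutely continuous function $g:=\|u\|-R$ therefore satisfies $\dot g\le\gamma g$ and $g(T_0)=0$, so $g\le0$ by Gronwall's lemma. Thus $\|z\|\le\beta+\gamma R$, and (a) applies. $\square$

A coefficient satisfying (3.4) always exists. Solve the linear equation

$$\dot R=\alpha^{-2}|\dot\zeta|+(1+\alpha^{-1})(\beta+\gamma R),\qquad R(T_0)=\|u_0\|,$$

and define $\lambda$ by equality in (3.4).

Parts (a) and (b) contain the corresponding parts of [5, Theorem 2], which have the factor $\alpha^{-2}$ in place of $\alpha^{-1}$. Part (c) differs from its counterpart in [5], for the reason given in Example 2 below.

# 4 A sharpness result

For the Clarke subdifferential, the coefficients in Theorem 1 and in Theorem 2(a),(b) cannot be lowered in general, whatever the value of $\alpha$. We show this with a moving version of the set in [5, Example 1], with an arbitrary angle.

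**Example 1** Let $\alpha\in\,]0,1]$, $\kappa:=\sqrt{1-\alpha^2}$ and $a,b\ge0$. In $\mathbb R^2$ take $T_0=0$, $u_0=0$ and

$$C(t):=\{x:\ \kappa|x_1|+\alpha x_2\ge at\},\qquad F(t,x):=\{(0,b)\}.$$

The set $C(t)$ is the union of two half-planes with unit normals $(\pm\kappa,\alpha)$, so

$$d(x,C(t))=\max\{0,\ at-\kappa|x_1|-\alpha x_2\}.$$

For $x\notin C(t)$, it follows that $\partial^C d(x,C(t))\subset[-\kappa,\kappa]\times\{-\alpha\}$, with equality when $x_1=0$. Thus $(\mathbf H_1)$ holds with $\rho=+\infty$, and $(\mathbf H_2)$ holds with $\zeta(t)=at$.

Let $\lambda$ be any constant with $0\le\lambda<\alpha^{-2}a+\alpha^{-1}b$, and put $u(t):=(0,(\alpha\lambda-b)t)$. For $t>0$,

$$d(u(t),C(t))=(a+\alpha b-\alpha^2\lambda)\,t>0\qquad\text{and}\qquad-\dot u(t)=\lambda\,(0,-\alpha)+(0,b).$$

So $u$ solves (3.3) but not (3.2). $\square$

Under linear growth, the coefficient must also account for the growth of $\|u\|$. When $\alpha=1$, $\zeta$ is constant and $\beta=0$, the condition stated in [5, Theorem 2(c)] reduces to $\lambda\ge\gamma\|u_0\|$. The next example shows that this is not sufficient, which is why we use (3.4).

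**Example 2** Take $H=\mathbb R$, $[T_0,T]=[0,1]$, $C(t)=\,]-\infty,2]$, $F(t,x)=\{-x\}$ and $u_0=1$, with $\alpha=\gamma=\lambda=1$ and $\beta=\zeta=0$. Put

$$u(t):=\min\{e^t,\ 1+e^t/2\}.$$

For $t<\ln2$ we have $u(t)<2$ and $-\dot u(t)=-u(t)$. For $t>\ln2$ we have $u(t)>2$ and $-\dot u(t)=1-u(t)$. Hence $u$ solves (3.3), but it leaves $C(t)$ at time $\ln 2$. $\square$
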